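\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cC}{\mathcal{C}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Optimal rates for a Poisson regression model with measurement errors of unknown distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We strengthen the consistency theorem of Wada and Kurosawa \cite{WK} for Poisson regression with a mismeasured explanatory variable. Their corrected na\"{i}ve estimator uses the distributions of both the explanatory variable and the error. We show that neither is needed: if the error has mean zero, both coefficients can be estimated consistently without replicates or instruments. Under an exponential moment condition on the error, a nonzero slope has a $\sqrt n$-consistent, asymptotically normal estimator. For the intercept we find a sharp threshold. Suppose that the Poisson mean $\Lambda$ has a regularly varying tail, and that the moment generating function of the error in the linear predictor is bounded below by a multiple of $e^{-\gamma|\Im s|}$ on a strip. Under moment conditions, the minimax rate is $n^{-1/2}$ if $\gamma<2\pi$ and $\{n\Prob(\Lambda>\log n)\}^{-1/2}$ if $\gamma>2\pi$. For a Gamma explanatory variable, a Gamma error leads to the first rate and a normal error to the second.
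\end{abstract}

\section{Introduction}\label{S1}
A regression fitted to a mismeasured explanatory variable is usually biased. The standard corrections need information from outside the sample, such as the distribution of the error, repeated measurements, or an instrument. Such information is often unavailable. We ask how accurately a Poisson regression with a classical error can be estimated without it.

Nakamura \cite{Nak} developed the corrected score, and Kukush et al.\ \cite{KSW} compared it with the na\"{i}ve and structural estimators of a Poisson regression under a normal error of known variance. Guo and Li \cite{GL} extended the corrected score to other errors through their moment generating function. Jiang and Ma \cite{JM} treated high-dimensional explanatory variables with normal errors. Wada and Kurosawa \cite{WK} computed the limit of the na\"{i}ve estimator for general distributions and inverted it to obtain a consistent estimator. The inversion uses the moment generating functions of both the explanatory variable and the error. Woolsey and Huang \cite{WH} reduced the bias using four moments of the error. Miles et al.\ \cite{MST} exploited the fact that an independent error changes a log-linear estimating equation only by a constant factor, with other covariates serving as instruments. Schennach and Hu \cite{SH} and Gassiat et al.\ \cite{GLL} proved identifiability without side information when the regression residual is independent of the explanatory variable, which is not the case for a Poisson response. Yang and Wu \cite{YW} studied minimax risk for logistic regression with one measurement when the explanatory variable and error are normal with unknown variances.

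The present paper improves Theorem 2 of \cite{WK} in three ways. First, we obtain a strongly consistent estimator that uses neither distribution and does not require any moment generating function to exist (Theorem \ref{T1}). Second, we estimate a nonzero slope at rate $n^{-1/2}$ for every nondegenerate explanatory variable (Theorem \ref{T2}). Third, we construct two estimators of the intercept (Theorems \ref{T3} and \ref{T4}) and prove a lower bound (Theorem \ref{T5}). Together these give our main result, the minimax rate on both sides of the threshold $2\pi$ (Theorem \ref{T6}). The threshold is the period of the exponential link: formally moving $2\pi\ii$ from the error to the linear predictor changes neither the measurement nor the Poisson mean. If the error density is sufficiently analytic, real perturbations can imitate this move. We know of no earlier rates for this model with both distributions unknown.

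Section \ref{S2} fixes the model and notation. Section \ref{S3} treats consistency and the slope. Section \ref{S4} constructs the estimators of the intercept. Section \ref{S5} proves the optimality of their rates and applies the results to the two examples of \cite{WK}.

\section{Preliminary}\label{S2}
This section describes the model, recalls the result to be improved, and defines the classes on which rates are compared.

\subsection{The model}
We observe independent copies $(Y_i,W_i)$, $i=1,\ldots,n$, of $(Y,W)$, where
\begin{equation}\label{model}
Y\mid X\sim Po(\exp(\beta_0+\beta_1X)),\qquad W=X+U.
\end{equation}
Throughout, $X$ is nondegenerate, and $U$ is integrable, independent of $(X,Y)$, and satisfies $\E[U]=0$. A known nonzero mean, as allowed in \cite{WK}, can be subtracted from $W$. Put
\[
Z=\beta_0+\beta_1X,\qquad \Lambda=e^Z,\qquad V=\beta_1U-\beta_0,
\]
so that
\[
\beta_1W=Z+V,\qquad \beta_0=-\E[V].
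\]
When $\beta_1\ne0$, a model is specified by $\beta_1$ and the distributions of $Z$ and $V$. Let $Q$ be the distribution of $\Lambda$, and write
\[
S(t)=\Prob(\Lambda>t),\qquad N(s)=\E[e^{sV}]=e^{-\beta_0s}M_U(\beta_1s),
\]
where $M_U$ is the moment generating function of $U$.

Let $\pi_y(\mu)=e^{-\mu}\mu^y/y!$. We use the identities
\begin{equation}\label{basic}
\E[1_{\{Y=y\}}e^{s\beta_1W}]=N(s)\,\E[\pi_y(\Lambda)\Lambda^s],\qquad
\mu\pi_y(\mu)=(y+1)\pi_{y+1}(\mu).
\end{equation}
The second is the identity behind the formula of Robbins \cite{Rob}. Since $y!\ge(y/e)^y$, we also have
\begin{equation}\label{chern}
\pi_y(\mu)\le\exp\{-y(e^\ell-1-\ell)\},\qquad \ell=\log(\mu/y),\quad y\ge1.
\end{equation}
The letters $c,C$ denote positive constants that do not depend on $n$. An estimator is set to zero whenever its formula is undefined.

\subsection{The corrected na\"{i}ve estimator}
The na\"{i}ve estimator $\hat{\boldsymbol\beta}^{(N)}$ maximizes the Poisson likelihood with $W$ in place of $X$. Wada and Kurosawa \cite{WK} showed that its limit $(b_0,b_1)'$ satisfies
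\[
(\log M_W)'(b_1)=(\log M_X)'(\beta_1),\qquad e^{b_0}M_W(b_1)=e^{\beta_0}M_X(\beta_1).
\]
Their Theorem 2 states that solving these equations for $\boldsymbol\beta=(\beta_0,\beta_1)'$, with $\hat{\boldsymbol\beta}^{(N)}$ in place of its limit, gives a consistent estimator. It assumes that the generating functions exist and that $(\log M_X)''(\beta_1)\ne0$, which means that $X$ is nondegenerate. To compute the estimator, one must know $M_X$ and $M_U$ or fit them in specified parametric families.

\subsection{Classes of models}\label{classes}
Fix a nondegenerate distribution $Q_*$ on $(0,\infty)$, with tail function $S_*$, and a constant $K>1$. Let $\cC$ be the class of models with
\[
K^{-1}\le|\beta_1|\le K,\qquad Q\ge\tfrac12Q_*,\qquad \E[\Lambda+Z^2+V^2+e^{4V}]\le K.
\]
The middle condition is an inequality between measures. It keeps $X$ away from degeneracy and bounds $S$ from below. For $\gamma>0$, let $\cC_\gamma$ be the subclass on which
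\[
|N(s)|\ge K^{-1}e^{-\gamma|\Im s|}\qquad(1/4\le\Re s\le7/4).
\]
None of our estimators uses $Q_*$, $K$ or $\gamma$. We call $r_n$ the \emph{minimax rate} on a class if some estimator has error $O_p(r_n)$ uniformly on the class and no estimator has error $o_p(r_n)$ uniformly on it.

By tightness and Fatou's lemma, every sequence in $\cC$ has a subsequence along which $\beta_1$ and the distributions of $Z$ and $V$ converge to those of a member of $\cC$. To prove a bound uniformly on $\cC$, it therefore suffices to prove it along such \emph{convergent sequences}, with the model changing as $n$ grows.

\section{Consistent estimator and estimator of the slope}\label{S3}
Here we first obtain consistency with no further assumptions. We then use that estimator to select a root of an exact estimating equation for the slope.

\subsection{The existence of a consistent estimator}
Let $p_y=\Prob(Y=y)$, and let $\hat p_y$ be the sample frequency. Extend $\pi_y$ continuously to the compact space $[0,\infty]$. In a fixed weakly dense sequence of distributions on $[0,\infty]$, let $\hat Q$ be the first element at which the continuous criterion
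\[
Q'\longmapsto\sum_{y\ge0}2^{-y}\Bigl|\int\pi_y\,dQ'-\hat p_y\Bigr|
\]
is within $1/n$ of its infimum. The criterion at $Q$ tends to zero almost surely. Hence every weak limit point $Q'$ of $\hat Q$ satisfies $\int\pi_y\,dQ'=p_y$ for all $y$. Summing over $y$ shows that $Q'$ has no mass at infinity. Summing against $\theta^y$, $0\le\theta\le1$, shows that the Laplace transforms of $Q'$ and $Q$ agree on $[0,1]$. Thus $Q'=Q$, and $\hat Q\to Q$ weakly almost surely.

For $y=1,2$, the function $\pi_y(\mu)\log\mu$ extends continuously to $[0,\infty]$. Consequently,
\[
\hat z_y:=\frac1{\hat p_y}\int\pi_y(\mu)\log\mu\;\hat Q(d\mu)\longrightarrow z_y:=\E[Z\mid Y=y]\quad\text{a.s.}
\]
Suppose that $\beta_1\ne0$. Then $W$ is integrable given $Y=y$, and
\[
z_y=\beta_0+\beta_1\E[W\mid Y=y]\qquad(y=1,2).
\]
Since $\pi_2(\mu)=\mu\pi_1(\mu)/2$ and $\Lambda$ is nondegenerate,
\[
z_2-z_1=\frac{\operatorname{Cov}(\Lambda,\log\Lambda\mid Y=1)}{\E[\Lambda\mid Y=1]}>0.
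\]
Let $\bar W_y$ be the average of the $W_i$ with $Y_i=y$. It follows that
\begin{equation}\label{pilot}
\tilde\beta_1=\frac{\hat z_2-\hat z_1}{\bar W_2-\bar W_1},\qquad
\tilde\beta_0=\hat z_1-\tilde\beta_1\bar W_1
\end{equation}
are strongly consistent when $\beta_1\ne0$.

To cover a zero slope, note that
\[
2p_0p_2-p_1^2=\E[e^{-\Lambda}]\,\E[\Lambda^2e^{-\Lambda}]-(\E[\Lambda e^{-\Lambda}])^2.
\]
By the Cauchy--Schwarz inequality, this is zero if $\beta_1=0$ and positive otherwise. Its sample version has error $o(n^{-1/4})$ almost surely. Define $\tilde{\boldsymbol\beta}$ by \eqref{pilot} if $2\hat p_0\hat p_2-\hat p_1^2>n^{-1/4}$, and as $(\log\bar Y,0)'$ otherwise. Almost surely, the correct case is selected for all large $n$.

Along a convergent sequence in $\cC$, the variables $1_{\{Y=y\}}$ and $W1_{\{Y=y\}}$ have bounded second moments and convergent means. The same argument then applies with convergence in probability. We have proved the following theorem.

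\begin{theorem}\label{T1}
In model \eqref{model}, $\tilde{\boldsymbol\beta}\to\boldsymbol\beta$ almost surely for every $\boldsymbol\beta\in\mathbb R^2$, every nondegenerate $X$, and every error with mean zero. Convergence in probability is uniform on $\cC$.
\end{theorem}

In particular, $\hat{\boldsymbol\beta}^{(N)}-\tilde{\boldsymbol\beta}$ consistently estimates the asymptotic bias in Theorem 1 of \cite{WK}, whenever that bias exists.

\subsection{Asymptotic normality of the slope estimator}
Assume that $\beta_1\ne0$ and $N(2)<\infty$. Define
\[
r=\frac{\E[Y(Y-1)2^{-Y}]}{\E[Y2^{-Y}]},\qquad \Psi(t)=\E[(Y-r)2^{-Y}e^{tW}].
\]
Given $\Lambda$, the variables $2^{-Y}$, $Y2^{-Y}$ and $Y(Y-1)2^{-Y}$ have means $(\Lambda/2)^je^{-\Lambda/2}$ for $j=0,1,2$, respectively. Hence
\[
r=\frac{\E[\Lambda^2e^{-\Lambda/2}]}{2\E[\Lambda e^{-\Lambda/2}]},\qquad
\Psi(\beta_1s)=N(s)\,\E[(\Lambda/2-r)e^{-\Lambda/2}\Lambda^s]\quad(0<s\le2).
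\]
The last expectation vanishes at $s=1$. Whatever the function $N$ is, we therefore have
\begin{equation}\label{root}
\Psi(\beta_1)=0,\qquad
\beta_1\Psi'(\beta_1)=N(1)\,\E\Bigl[\Bigl(\frac\Lambda2-r\Bigr)\Lambda e^{-\Lambda/2}\log\frac{\Lambda}{2r}\Bigr]>0.
\end{equation}
Let $\hat r$ be the sample version of $r$. Let $\hat\beta_1$ be the real zero of
\[
\hat\Psi(t)=\frac1n\sum_{i=1}^n(Y_i-\hat r)2^{-Y_i}e^{tW_i}
\]
nearest to $\tilde\beta_1$, taking the smaller one in a tie.

For $1/2\le s\le3/2$ and $j=0,1,2$, we have $|W|^je^{s\beta_1W}\le C(1+e^{2\beta_1W})$. Moreover,
\[
\E[(1+Y)2^{-Y}e^{2\beta_1W}]=N(2)\,\E[(1+\Lambda/2)\Lambda^2e^{-\Lambda/2}]<\infty.
\]
Thus $\hat\Psi'(\beta_1)\to\Psi'(\beta_1)$ in probability, and $\hat\Psi''=O_p(1)$ uniformly near $\beta_1$. Linearizing $\hat r$ and using $\E[2^{-Y}e^{\beta_1W}]=2N(1)\E[Y2^{-Y}]$, we obtain
\[
\hat\Psi(\beta_1)=\frac1n\sum_{i=1}^n\varphi(Y_i,W_i)+o_p(n^{-1/2}),
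\]
where
\[
\varphi(Y,W)=2^{-Y}\bigl\{(Y-r)e^{\beta_1W}-2N(1)Y(Y-1-r)\bigr\}
\]
has mean zero and finite variance. By \eqref{root}, on a sufficiently small fixed interval around $\beta_1$, the derivative $\hat\Psi'$ is bounded away from zero with probability arbitrarily close to one for large $n$. The interval then contains exactly one zero, at distance $O_p(n^{-1/2})$ from $\beta_1$. By Theorem \ref{T1}, this zero is $\hat\beta_1$. A Taylor expansion gives
\begin{equation}\label{lin}
\hat\beta_1-\beta_1=-\frac1{n\Psi'(\beta_1)}\sum_{i=1}^n\varphi(Y_i,W_i)+o_p(n^{-1/2}).
\end{equation}
Along a convergent sequence in $\cC$, all the summands used above have bounded second moments, and $\Psi'(\beta_1)$ has a nonzero limit by \eqref{root}. The $O_p$ bounds thus remain valid by Chebyshev's inequality. This establishes the next result.

\begin{theorem}\label{T2}
Assume that $\beta_1\ne0$ and $M_U(2\beta_1)<\infty$. For every nondegenerate $X$, the variable $\sqrt n(\hat\beta_1-\beta_1)$ is asymptotically normal with mean zero and variance $\E[\varphi^2]/\Psi'(\beta_1)^2$. Moreover, $\hat\beta_1-\beta_1=O_p(n^{-1/2})$ uniformly on $\cC$.
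\end{theorem}

\section{Estimators of the intercept}\label{S4}
Once the slope is known, \eqref{basic} yields $N(1)=e^{-\beta_0}M_U(\beta_1)$, in which the intercept is confounded with the error. This section gives two ways of separating them. We assume throughout that $\beta_1\ne0$.

\subsection{The integral estimator}
We recover $\E[V]$ from the ratio $N(s+1)/N(s)$. Work in the complex Hilbert space of square-summable sequences, with inner product linear in its first argument. Define
\begin{align*}
A(t)&=\bigl((y+1)^{-3}\,\E[1_{\{Y=y\}}e^{tW}]\bigr)_{y\ge0},\\
B(t)&=\bigl((y+1)^{-2}\,\E[1_{\{Y=y+1\}}e^{tW}]\bigr)_{y\ge0},\\
H(\omega)&=\bigl((y+1)^{-3}\,\E[\pi_y(\Lambda)\Lambda^{3/2+\ii\omega}]\bigr)_{y\ge0}.
\end{align*}
For real $\omega$, put $s=1/2+\ii\omega$. By \eqref{basic},
\begin{equation}\label{AB}
A_\omega:=A(\beta_1(s+1))=N(s+1)H(\omega),\qquad B_\omega:=B(\beta_1s)=N(s)H(\omega).
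\end{equation}
We impose the following condition.
\begin{itemize}
\item[(R)] $\E[U^2]<\infty$, and there are $\eta\in(0,1/4]$, $\gamma\in(0,2\pi)$ and $c>0$ such that $N(3+2\eta)<\infty$ and
\[
|N(x+\ii\omega)|\,\|H(\omega)\|\ge ce^{-\gamma|\omega|}
\]
for all $x\in J:=[1/2-\eta,3/2+\eta]$ and $\omega\in\mathbb R$.
\end{itemize}
The factor $\|H(\omega)\|$ is harmless for common explanatory variables.

\begin{lemma}\label{LH}
Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $\E[\Lambda]<\infty$ and $\log S(t)=o(t^{1/3})$ as $t\to\infty$;
\item[(b)] $\Lambda$ is bounded and $|\E[\Lambda^{3/2+\ii\omega}]|\ge c(1+|\omega|)^{-C}$.
\end{itemize}
Then $\inf_\omega e^{\epsilon|\omega|}\|H(\omega)\|>0$ for every $\epsilon>0$. If $\log S_*(t)=o(t^{1/3})$, the bound is uniform on $\cC$.
\end{lemma}

\begin{proof}
If $H(\omega)=0$, the Laplace transform of the nonzero finite complex measure $e^{-\mu/2}\mu^{3/2+\ii\omega}Q(d\mu)$ vanishes at $1/2$ with all its derivatives, which is impossible. Each coordinate of $H$ is continuous in $(\omega,Q)$. Hence $\|H(\omega)\|$ is bounded below for bounded $\omega$, also uniformly on $\cC$. For large $|\omega|$, we use
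\begin{equation}\label{test}
\Bigl|\sum_{y\le m}a_y\,\E[\pi_y(\Lambda)\Lambda^{3/2+\ii\omega}]\Bigr|\le(m+1)^4\|H(\omega)\|\qquad(|a_y|\le1).
\end{equation}

In case (b), take $a_y=1$. By Markov's inequality, the sum differs from $\E[\Lambda^{3/2+\ii\omega}]$ by at most $C/m$. It suffices to let $m$ be a large power of $|\omega|$.

In case (a), put $t=|\omega|^3$ and $m=\lceil4\E[\Lambda]/S(2t)\rceil$. Take $a_y=y^{-3/2-\ii\omega}$ for $y\ge t$, and $a_y=0$ otherwise. With $\ell=\log(\Lambda/Y)$, the sum equals
\[
\E[1_{\{t\le Y\le m\}}e^{(3/2+\ii\omega)\ell}].
\]
Chebyshev's and Markov's inequalities give $\Prob(t\le Y\le m)\ge S(2t)/4$. If $|\ell|\le1/|\omega|$, the exponential has real part at least $1/4$. If $|\ell|>1/|\omega|$, then
\[
e^\ell-1-\ell\ge\min(\ell^2,|\ell|)/6\ge|\ell|/(6|\omega|),
\]
so \eqref{chern} yields
\[
\E[e^{2|\ell|}1_{\{Y\ge t,\ |\ell|>1/|\omega|\}}]\le\sum_{y\ge t}e^{-y/(12\omega^2)}\le C\omega^2e^{-|\omega|/12}.
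\]
The left side of \eqref{test} is therefore at least $S(2t)/16-C\omega^2e^{-|\omega|/12}$. The claim follows because $S(2t)=e^{-o(|\omega|)}$ and $m=e^{o(|\omega|)}$. On $\cC$, these estimates are uniform, since $S\ge S_*/2$ and $\E[\Lambda]\le K$.
\end{proof}

We now derive a formula for $\beta_0$ under (R). We have
\begin{equation}\label{inv}
\E[(Y+1)^{-j}\mid\Lambda]\le\min(1,j!\,\Lambda^{-j})\qquad(j=1,2,\ldots),
\end{equation}
so $\|H(\omega)\|$ is bounded. By (R), $N$ has a holomorphic logarithm $f$ in the interior of the strip $\Re s\in J$, real on the real axis, with $|\Re f(x+\ii\omega)|\le C(1+|\omega|)$. The gradient estimate for harmonic functions bounds $|f'|$ by $C(1+|\omega|)$ for $1/2\le x\le3/2$. Hence $|f|\le C(1+\omega^2)$ there.

Integrate $\pi^2f(s)/\sin^2(\pi s)$ around this smaller strip. The only pole is at $s=1$, with residue $f'(1)$. Therefore
\begin{equation}\label{nor}
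f'(1)=\int_{\mathbb R}\tau(\omega)\log\rho(\omega)\,d\omega,\qquad \tau(\omega)=\frac{\pi}{2\cosh^2(\pi\omega)},
\end{equation}
where, by \eqref{AB},
\[
\rho(\omega)=\frac{N(3/2+\ii\omega)}{N(1/2+\ii\omega)}=\frac{\langle A_\omega,B_\omega\rangle}{\|B_\omega\|^2}.
\]
The logarithm is the continuous branch that is real at $\omega=0$. Formula \eqref{nor} is a classical device for difference equations; see N\"orlund \cite{Nor}. Next, put
\[
d=\beta_1\left\{\frac{\E[We^{\beta_1W}1_{\{Y=0\}}]}{\E[e^{\beta_1W}1_{\{Y=0\}}]}-\E[W\mid Y=1]\right\}.
\]
By \eqref{basic}, $d=\{z_1+f'(1)\}-\{z_1+\E[V]\}=f'(1)+\beta_0$.

Let $\hat A,\hat B$ be the sample versions of $A,B$. Define $\hat\rho$ and $\hat d$ by using sample means and $\hat\beta_1$ in the formulas $\langle A_\omega,B_\omega\rangle/\|B_\omega\|^2$ and $d$. The \emph{integral estimator} is
\[
\hat\beta_0^{(I)}=\hat d-\int_{-\Omega}^{\Omega}\tau(\omega)\log\hat\rho(\omega)\,d\omega,\qquad
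\Omega=\frac{\log n+\sqrt{\log n}}{4\pi},
\]
with the same choice of branch. It is real because $\hat\rho(-\omega)=\overline{\hat\rho(\omega)}$.

We turn to its error. Truncating \eqref{nor} at $\Omega$ costs $O(\Omega^2e^{-2\pi\Omega})=o(n^{-1/2})$. For $\Re\zeta=x\in J$, the summands of $\hat A(\beta_1\zeta)$ and $\hat B(\beta_1\zeta)$ have mean squared norm at most
\[
16N(2x)\,\E[(Y+1)^{-4}\Lambda^{2x}]\le C,
\]
by \eqref{inv}. The area integral of $\|(\hat A-A)(\beta_1\zeta)\|^2$ over $\Re\zeta\in J$, $|\Im\zeta|\le\Omega+2$ is thus $O_p(\Omega/n)$. By Cauchy's estimates, $(\hat A-A)(\beta_1\zeta)$ and its derivative are $O_p(\sqrt{\Omega/n})$, uniformly at distance at least $\eta/2$ from the boundary of this rectangle. The first two derivatives of $A(\beta_1\zeta)$ are bounded there. The same statements hold for $B$.

Theorem \ref{T2} now gives, uniformly for $s=1/2+\ii\omega$ with $|\omega|\le\Omega$,
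\begin{align*}
\Delta_A&:=\hat A(\hat\beta_1(s+1))-A_\omega\\
&\;=(\hat A-A)(\beta_1(s+1))+(\hat\beta_1-\beta_1)(s+1)A'(\beta_1(s+1))+O_p(\Omega^2/n),\\
\Delta_B&:=\hat B(\hat\beta_1s)-B_\omega\\
&\;=(\hat B-B)(\beta_1s)+(\hat\beta_1-\beta_1)sB'(\beta_1s)+O_p(\Omega^2/n).
\end{align*}
By (R), the relative errors $\|\Delta_A\|/\|A_\omega\|$ and $\|\Delta_B\|/\|B_\omega\|$ are at most $O_p(\Omega n^{-1/2})e^{\gamma|\omega|}$. They tend to zero uniformly, because $e^{\gamma\Omega}=n^{\gamma/(4\pi)+o(1)}$. Since $A_\omega=\rho B_\omega$,
\[
\frac{\hat\rho}{\rho}-1=\frac{\langle\Delta_A/\rho-\Delta_B,\,B_\omega+\Delta_B\rangle}{\|B_\omega+\Delta_B\|^2},
\]
and hence
\[
\log\hat\rho-\log\rho=\frac{\langle\Delta_A,A_\omega\rangle}{\|A_\omega\|^2}-\frac{\langle\Delta_B,B_\omega\rangle}{\|B_\omega\|^2}+O_p(\Omega^2/n)\,e^{2\gamma|\omega|}.
\]
After integration against $\tau$, this remainder and those in $\Delta_A,\Delta_B$ contribute
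\[
O_p\bigl(\Omega^3n^{-1}e^{2\max(\gamma-\pi,0)\Omega}\bigr)=o_p(n^{-1/2}),
\]
again because $\gamma<2\pi$.

The remaining terms have the form
\[
\frac1n\sum_{i=1}^n\xi_\omega(Y_i,W_i)+(\hat\beta_1-\beta_1)D(\omega),
\]
where $\xi_\omega$ and the nonrandom function $D$ do not depend on $n$, and
\[
\E[\xi_\omega]=0,\qquad (\E|\xi_\omega|^2)^{1/2}+|D(\omega)|\le C(1+|\omega|)e^{\gamma|\omega|}.
\]
This bound is integrable against $\tau$. By Minkowski's inequality, $\int\tau\xi_\omega\,d\omega$ converges in $L^2$, and extending the integrals from $[-\Omega,\Omega]$ to $\mathbb R$ costs $o_p(n^{-1/2})$.

Finally, the summands in $\hat d$ have finite variances at $\beta_1$, and their derivatives in the slope have integrable envelopes as in Section \ref{S3}. The delta method and \eqref{lin} therefore apply to $\hat d$. Thus $\hat\beta_0^{(I)}-\beta_0$ is an average of i.i.d.\ centered square-integrable variables, up to $o_p(n^{-1/2})$.

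All the $O_p$ bounds depend only on Theorem \ref{T2}, the constants in (R), the moment bounds, and bounds on $|\beta_1|^{\pm1}$, $1/p_1$ and $1/N(1)$. On $\cC_\gamma$ with $\gamma<2\pi$, Lemma \ref{LH} supplies (R) uniformly, with $\eta=1/4$ and a slightly larger exponent. We have proved the following theorem.

\begin{theorem}\label{T3}
If $\beta_1\ne0$ and \textup{(R)} holds, then $\sqrt n(\hat\beta_0^{(I)}-\beta_0,\ \hat\beta_1-\beta_1)'$ converges in distribution to a centered normal vector. If $\gamma<2\pi$ and $\log S_*(t)=o(t^{1/3})$, then $\hat\beta_0^{(I)}-\beta_0=O_p(n^{-1/2})$ uniformly on $\cC_\gamma$.
\end{theorem}

\subsection{The tail estimator}
A normal error violates (R). In that case we use the observations with large counts, for which $Y$ carries accurate information about $Z$. Andrews and Schafgans \cite{AS} estimated an intercept from extreme observations in a selection model. The use of the digamma function $\psi=\Gamma'/\Gamma$ to reduce the bias of logarithms of counts is familiar from entropy estimation \cite{Gra}. What we need is a way to select large counts without introducing a selection bias.

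Let $\Phi$ be the standard normal distribution function, and put
\[
L=2\log n,\qquad w(x)=\Phi\Bigl(\frac{x-L}{\sqrt L}\Bigr).
\]
The Chernoff bound gives $w(x)\le e^{x-L/2}$. Set $w_0=u_0=0$ and
\[
w_y=w(y),\qquad u_y=w(y)\psi(y+1)-w'(y)\qquad(y\ge1).
\]

\begin{lemma}\label{LB}
There is an absolute constant $C$ such that, for $n\ge2$,
\[
\sup_{\mu>0}\Bigl|\sum_{y\ge0}(w_y\log\mu-u_y)\pi_y(\mu)\Bigr|\le\frac Cn.
\]
\end{lemma}

\begin{proof}
The function $h(x)=w(x)e^{-\mu}\mu^x/\Gamma(x+1)$ is entire, and the sum equals $\sum_{y\ge1}h'(y)$. Integrating the normal density along a horizontal line gives $|w(x+\ii v)|\le e^{v^2/(2L)}w(x)$. For $x\ge0$, we also have
\[
\frac{\Gamma(x+1)^2}{|\Gamma(x+1+\ii v)|^2}=\prod_{j\ge0}\Bigl(1+\frac{v^2}{(x+1+j)^2}\Bigr)\le\cosh(\pi v).
\]
Therefore $|h(x+\ii v)|\le e^{(1+\pi)|v|/2}h(x)$ for $|v|\le L$.

For $x=y+\theta$ with $0\le\theta\le1$, log-convexity gives $\Gamma(x+1)\ge y!(y+1)^\theta/2$. Hence
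\[
h(x)\le2\pi_y(\mu)^{1-\theta}\pi_{y+1}(\mu)^\theta\le2\{\pi_y(\mu)+\pi_{y+1}(\mu)\},
\]
and $\int_0^\infty h(x)\,dx\le4$.

Integrate $\pi^2h(\zeta)/\sin^2(\pi\zeta)$ around the rectangle $1/2\le\Re\zeta\le j+1/2$, $|\Im\zeta|\le L$. The residues are $h'(1),\ldots,h'(j)$. The right side contributes $o(1)$ as $j\to\infty$. The left side contributes at most $Ch(1/2)\le Ce^{-L/2}$. The horizontal sides contribute at most $Ce^{-2\pi L+(1+\pi)L/2}$. Both bounds are at most $C/n$.
\end{proof}

The \emph{tail estimator} is
\[
\hat\beta_0^{(T)}=\frac{\sum_{i=1}^n(u_{Y_i}-\hat\beta_1w_{Y_i}W_i)}{\sum_{i=1}^nw_{Y_i}}.
\]
Assume the conditions of Theorem \ref{T2} and $\E[X^2+U^2]<\infty$. Put $\bar w=\E[w_Y]$ and
\[
G=w_Y(\beta_0+\beta_1W)-u_Y=w_Y\{Z-\psi(Y+1)\}+w'(Y)1_{\{Y\ge1\}}+\beta_1w_YU.
\]
Lemma \ref{LB} gives $|\E[G]|\le C/n$.

The last two terms of $G$ have second moments at most $C\bar w$, by $(\Phi')^2\le C\Phi$ and the independence of $U$. For the first term, use $|\psi(y+1)-\log y|\le1$ and put $\ell=\log(\Lambda/Y)$ on $\{Y\ge1\}$. The event $|\ell|\le3$ contributes at most $16\bar w$. On its complement, \eqref{chern} and $e^\ell-1-\ell\ge|\ell|-1$ give
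\[
\E[w_Y\ell^21_{\{|\ell|>3\}}]\le e^{-L/2}\sum_{y\ge1}\sup_{a\ge3}a^2e^{-y(a-2)}\le\frac Cn.
\]
Thus $\E[G^2]\le C(\bar w+1/n)$.

Suppose that $n\bar w\to\infty$. By Chebyshev's inequality, the sample mean of $w_Y$ is $\bar w(1+o_p(1))$, and that of $G$ is $O_p(\sqrt{\bar w/n})$. Also $\E[w_Y|W|]\le(\bar w\,\E[W^2])^{1/2}$. Consequently,
\[
\hat\beta_0^{(T)}-\beta_0=-\frac{\sum_iG_i+(\hat\beta_1-\beta_1)\sum_iw_{Y_i}W_i}{\sum_iw_{Y_i}}=O_p\bigl((n\bar w)^{-1/2}\bigr).
\]
For large $n$, we have $\bar w\ge\Prob(Y\ge L)/2\ge S(2L)/4$. The constants are uniform on $\cC$, so we arrive at the following theorem.

\begin{theorem}\label{T4}
Assume that $\beta_1\ne0$, $M_U(2\beta_1)<\infty$, $\E[X^2+U^2]<\infty$ and $nS(4\log n)\to\infty$. Then
\[
\hat\beta_0^{(T)}-\beta_0=O_p\bigl(\{nS(4\log n)\}^{-1/2}\bigr).
\]
With $S_*$ in place of $S$ in the assumption and the conclusion, this holds uniformly on $\cC$.
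\end{theorem}

\section{Optimal rates for the intercept}\label{S5}
This section shows that a loss relative to $n^{-1/2}$ is unavoidable for analytic errors, even if the slope is known. We then determine the minimax rate and give examples.

\subsection{A lower bound}
Fix a model with $\beta_1\ne0$ that satisfies the following condition.
\begin{itemize}
\item[(A)] $V$ has a positive density $g$. For some $R>2\pi$, the function $g$ extends holomorphically to a neighborhood of $\{|\Im\zeta|\le R\}$, and
\[
I(\zeta)=\int_{\mathbb R}\frac{|g(t-\zeta)|^2}{g(t)}\,dt
\]
is bounded on $|\zeta|\le R$.
\end{itemize}

We first imitate a shift by $2\pi\ii$ with real shifts. Choose $\delta\in(0,1)$ such that $\kappa=(2\pi+\delta)/(R-\delta)<1$. For $m\ge1$, let $l_0,\ldots,l_m$ be the Lagrange polynomials for the nodes $x_j=j\delta/m$, and put $c_j=\Im l_j(2\pi\ii)/(2\pi)$. Interpolation is exact for linear functions, so
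\begin{equation}\label{mom}
\sum_jc_j=0,\qquad \sum_jc_jx_j=1.
\end{equation}
Furthermore,
\[
\sum_j|c_j|\le\sum_j\frac{\{(2\pi+\delta)m/\delta\}^m}{j!\,(m-j)!}\le C_0^m,\qquad C_0=\frac{2e(2\pi+\delta)}\delta.
\]
Let $h$ be holomorphic near $|\zeta|\le R$ and real on the real axis. Hermite's remainder formula reads
\[
h(2\pi\ii)-\sum_jl_j(2\pi\ii)h(x_j)=\frac1{2\pi\ii}\oint_{|\zeta|=R}\frac{h(\zeta)}{\zeta-2\pi\ii}\prod_j\frac{2\pi\ii-x_j}{\zeta-x_j}\,d\zeta.
\]
Taking imaginary parts gives
\begin{equation}\label{herm}
\Bigl|\sum_jc_jh(x_j)-\frac{\Im h(2\pi\ii)}{2\pi}\Bigr|\le C\kappa^m\oint_{|\zeta|=R}|h(\zeta)|\,|d\zeta|.
\end{equation}

We next construct two models. For large $n$, take $m=\lfloor\log n/(16\log C_0)\rfloor$ and $0<\varepsilon\le n^{-1/4}$. Let $c_j^\pm=\max(\pm c_j,0)$ and $a=\sum_jc_j^+=\sum_jc_j^-$. Then $\varepsilon a\le n^{-3/16}$. Writing $\delta_x$ for the unit mass at $x$, define the distributions
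\[
\nu_\pm=\frac{\delta_0+\varepsilon\sum_jc_j^\pm\delta_{x_j}}{1+\varepsilon a}.
\]
Fix a level $T>0$. The model $P_\pm$ has the same slope $\beta_1$ and is obtained by the replacements
\[
V\longmapsto V+\xi,\qquad Z\longmapsto Z+\xi'1_{\{\Lambda\le T\}},\qquad \xi\sim\nu_\pm,\quad\xi'\sim\nu_\mp,
\]
where $\xi,\xi',Z,V$ are independent. By \eqref{mom}, the two intercepts satisfy
\begin{equation}\label{sep}
|\beta_0^+-\beta_0^-|=\frac{\varepsilon}{1+\varepsilon a}\ge\frac\varepsilon2.
\end{equation}

To compare the distributions of $(Y,\beta_1W)$, condition on the original value $Z=z$. Shifting $Z$ by $u$ and $V$ by $v$ gives the density
\[
q_z(u,v)(y,t)=\pi_y(e^{z+u})\,g(t-z-u-v).
\]
This expression extends to complex shifts and satisfies the key identity
\begin{equation}\label{period}
q_z(2\pi\ii,0)=q_z(0,2\pi\ii).
\end{equation}
For the norm $\|h\|_z^2=\sum_y\int|h(y,t)|^2/q_z(0,0)(y,t)\,dt$, summing the Poisson series gives
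\begin{equation}\label{norm}
\|q_z(u,v)\|_z^2=\exp\bigl(e^z|e^u-1|^2\bigr)\,I(u+v).
\end{equation}
Apply \eqref{herm} at each $(y,t)$, first to $q_z(0,\zeta)-q_z(\zeta,0)$ and then to $q_z(0,\zeta)$. By \eqref{period}, \eqref{norm} and Minkowski's inequality,
\begin{equation}\label{two}
\begin{split}
\Bigl\|\sum_jc_j\{q_z(0,x_j)-q_z(x_j,0)\}\Bigr\|_z&\le C\kappa^m\exp(C_1e^z),\\
\Bigl\|\sum_jc_jq_z(0,x_j)\Bigr\|_z&\le C,
\end{split}
\end{equation}
where $C_1=e^{2R}$.

Let $q_z^\pm$ be the conditional density under $P_\pm$. If $e^z\le T$, then
\begin{align*}
(1+\varepsilon a)^2(q_z^+-q_z^-)&=\varepsilon\sum_jc_j\{q_z(0,x_j)-q_z(x_j,0)\}\\
&\quad+\varepsilon^2\sum_{i,j}(c_i^-c_j^+-c_i^+c_j^-)\,q_z(x_i,x_j).
\end{align*}
By \eqref{norm} and \eqref{two}, the norm of this function is at most $C\varepsilon e^{C_1T}(\kappa^m+\varepsilon C_0^{2m})$. If $e^z>T$, then
\[
(1+\varepsilon a)(q_z^+-q_z^-)=\varepsilon\sum_jc_jq_z(0,x_j),
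\]
which has norm at most $C\varepsilon$. In both cases $q_z^-\ge q_z(0,0)/4$. Joint convexity of the chi-squared divergence now gives, for one observation,
\[
\chi^2(P_+,P_-)\le C\varepsilon^2\bigl\{S(T)+e^{2C_1T}(\kappa^{2m}+\varepsilon^2C_0^{4m})\bigr\}.
\]

By the choice of $m$, we have $\varepsilon^2C_0^{4m}\le n^{-1/4}$, and $\kappa^{2m}$ decays like a power of $n$. Hence, for a sufficiently small $c\in(0,1/2)$ and $T=c\log n$,
\[
\chi^2(P_+,P_-)\le C\varepsilon^2\{S(c\log n)+n^{-c}\}.
\]
Take $\varepsilon=\varepsilon_0[n\{S(c\log n)+n^{-c}\}]^{-1/2}$ with a small constant $\varepsilon_0\le1$. This choice respects $\varepsilon\le n^{-1/4}$. The divergence for $n$ observations is at most $e^{C\varepsilon_0^2}-1\le1$, so the total variation distance is at most $1/2$. By \eqref{sep}, no estimate is at distance less than $\varepsilon/4$ from both intercepts. Le Cam's two-point argument \cite[Chapter 2]{Tsy} yields the following theorem.

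\begin{theorem}\label{T5}
Fix any model with $\beta_1\ne0$ that satisfies \textup{(A)}. There are $c,c'>0$ such that, for all large $n$ and every estimator $\check\beta_0$,
\[
\max_\pm P_\pm^n\left(|\check\beta_0-\beta_0^\pm|\ge\frac{c'}{\sqrt{n\{S(c\log n)+n^{-c}\}}}\right)\ge\frac14.
\]
The models $P_\pm$ have the given slope. They differ from the given model by shifts of $Z$ and $V$ that are bounded by one and are nonzero with probability $O(n^{-3/16})$. In particular, whatever the distribution of $X$, no estimator is $\sqrt n$-consistent uniformly over these perturbations.
\end{theorem}

\subsection{The minimax rate}
Assume that
\begin{equation}\label{tail}
\int(\mu+\log^2\mu)\,Q_*(d\mu)<\infty,\qquad S_*(2t)\ge cS_*(t)>0\quad\text{for all large }t.
\end{equation}
The second condition holds for every regularly varying tail. It implies that $S_*$ is bounded below by a negative power of $t$, and that $S_*(Ct)\asymp S_*(t)$ for each fixed $C>0$. Theorem \ref{T3} therefore gives the rate $n^{-1/2}$ on $\cC_\gamma$ for $\gamma<2\pi$. Theorem \ref{T4} gives the rate $\{nS_*(\log n)\}^{-1/2}$ on all of $\cC$.

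For the lower bounds, put $b=\gamma/\pi$ and choose an integer $j>4b$. Consider the model with $\beta_1=1$, $Q=Q_*$ and
\[
g(v)\propto\cosh^{-2j}\Bigl(\frac v{2b}\Bigr),\qquad N(s)=\frac{\Gamma(j+bs)\Gamma(j-bs)}{\Gamma(j)^2}.
\]
Here $V/b$ is the logit of a Beta$(j,j)$ variable. We have $N(4)<\infty$. By Stirling's formula, $|N(s)|\ge ce^{-\gamma|\Im s|}$ for $1/4\le\Re s\le7/4$. Choose $K$ so large that the model belongs to $\cC_\gamma$ with $K/2$ in place of $K$.

Translating $V$ by $\varepsilon_0n^{-1/2}$ keeps the model in $\cC_\gamma$ for large $n$ and changes $\beta_0$ by the same amount. Since $(\log g)'$ is bounded, the chi-squared divergence is $O(\varepsilon_0^2/n)$. The two-point argument shows that no rate faster than $n^{-1/2}$ is possible.

Now let $\gamma>2\pi$ and choose $R\in(2\pi,\gamma)$. The inequality $|\cosh(x+\ii v)|\ge|\cos v|\cosh x$ gives $|g(t-\zeta)|\le Cg(t)$ for $|\zeta|\le R$, so (A) holds. The perturbations in Theorem \ref{T5} preserve $Q\ge Q_*/2$ and change the moments defining $\cC$ by $o(1)$. They multiply $N(s)$ by $\int e^{sx}\nu_\pm(dx)$, which is $1+o(1)$ uniformly on the strip. Hence they belong to $\cC_\gamma$ for large $n$. By \eqref{tail}, the lower bound in Theorem \ref{T5} has order $\{nS_*(\log n)\}^{-1/2}$. This completes the proof of our main result.

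\begin{theorem}\label{T6}
Assume \eqref{tail}, let $\gamma>0$, and let $K$ be sufficiently large, depending on $Q_*$ and $\gamma$. The minimax rate for $\beta_0$ on $\cC_\gamma$ is
\[
\begin{cases}
n^{-1/2}&\text{if }\gamma<2\pi,\\
\{nS_*(\log n)\}^{-1/2}&\text{if }\gamma>2\pi.
\end{cases}
\]
These rates are attained by $\hat\beta_0^{(I)}$ and $\hat\beta_0^{(T)}$, respectively. The second is also the minimax rate on $\cC$. On all these classes, $\hat\beta_1$ is uniformly $\sqrt n$-consistent.
\end{theorem}

\subsection{Examples}
The first two examples are those of \cite{WK}, and the third is the setting of \cite{KSW}. The estimators are not told the families of distributions.

\begin{example}
Let $X\sim\Gamma(k,\lambda)$, let $U$ be normal with variance $\sigma^2>0$, and let $0<\beta_1<\lambda$. Theorem \ref{T2} applies to the slope. Condition (A) holds for every $R$, with $I(\zeta)=\exp\{|\zeta|^2/(\beta_1^2\sigma^2)\}$. Moreover,
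\[
S(t)\asymp t^{-\lambda/\beta_1}(\log t)^{k-1}.
\]
Taking $Q_*=Q$ in Theorem \ref{T4} and applying Theorem \ref{T5}, we find that the exact rate for the intercept around this model is
\[
n^{-1/2}(\log n)^{\lambda/(2\beta_1)}(\log\log n)^{(1-k)/2}.
\]
For the values $k=2$, $\lambda=1.2$ and $\beta_1=0.3$ used in \cite{WK}, this is $(\log n)^2/\sqrt{n\log\log n}$.
\end{example}

\begin{example}
Let $X\sim\Gamma(k_1,\lambda)$, let $U$ be a centered $\Gamma(k_2,\lambda)$ variable, and suppose that $\beta_1\ne0$ and $3\beta_1<\lambda$. For small $\eta$, we have $|N(x+\ii\omega)|\asymp(1+|\omega|)^{-k_2}$ for $x\in J$. Lemma \ref{LH}(a) applies if $\beta_1>0$, and Lemma \ref{LH}(b) applies if $\beta_1<0$. Thus (R) holds, and both coefficients have $\sqrt n$-consistent, jointly asymptotically normal estimators.
\end{example}

\begin{example}
Let $X$ be normal with variance $\sigma_X^2$, and let $\beta_1\ne0$. If $U$ is normal, the bounds in Theorems \ref{T4} and \ref{T5} both have the form
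\[
n^{-1/2}\exp\left\{(1+o(1))\frac{(\log\log n)^2}{4\beta_1^2\sigma_X^2}\right\}.
\]
If $U$ is uniform, then $|N(x+\ii\omega)|\ge c/(1+|\omega|)$ for $x\in J$. Lemma \ref{LH}(a) and Theorem \ref{T3} then give the rate $n^{-1/2}$.
\end{example}

The rate results concern slopes bounded away from zero, and all the estimators rely on the response being exactly Poisson given $X$. We have not determined the rate at $\gamma=2\pi$. For a bounded $\Lambda$ with a normal error, Theorem \ref{T1} gives consistency of the intercept and Theorem \ref{T5} gives a polynomial loss, but we have no matching upper bound. Finite-sample performance has not been examined here.

\end{document}
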